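# Multi-Pass Stochastic Gradient Descent on All Hard Learning Problems, and the Price of Linear Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged stochastic gradient descent (SGD) with several passes is known to be optimal on some hard least-squares problems, namely those that satisfy a strong enough embedding condition. We ask whether this condition is needed by the passes, or only by the convention that predictions are linear in the features. We show that it is the latter. If its final predictions are clipped to the range of the labels, the same algorithm satisfies an oracle inequality with leading constant one, for every bounded distribution and every number of passes. It is therefore minimax optimal on all hard problems. We then determine the minimax rate of estimators that must return a linear predictor, up to a logarithm in one regime. This rate can be polynomially slower, and multi-pass SGD without clipping attains it.

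## 1 Introduction

Pillaud-Vivien, Rudi and Bach [1] showed that several passes over the data can improve the rate of averaged SGD for least-squares. They describe a problem by three exponents:

- (a) $\alpha>1$, for the decay of the eigenvalues of the covariance operator;
- (b) $r>0$, for the regularity of the best predictor;
- (c) $\mu\in[1/\alpha,1]$, for an *embedding condition* that limits the influence of rare inputs, and is void at $\mu=1$.

A problem is *hard* when $2r+1/\alpha<1$. One pass then gives the rate $n^{-2r}$. If $\mu<2r+1/\alpha$, several passes give the optimal rate $n^{-2r/(2r+1/\alpha)}$. Otherwise the guarantee is $n^{-2r/\mu}$ up to logarithms, which [1] regards as suboptimal. For $\mu=1$, it offers nothing beyond the first pass.

This comparison involves two kinds of estimators. SGD returns a vector $\theta$ and predicts $\langle\theta,\Phi(x)\rangle$. Such estimators are called *proper*, whereas the minimax benchmark allows any function of $x$. This suggests a question: **is the embedding condition what makes additional passes useful, or does it measure the cost of being proper?**

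We prove that it measures the cost of being proper. With bounded labels, the minimax rate is $n^{-2r/E}$, with $E$ as follows.

| Regime | All estimators | Proper estimators |
|---|---|---|
| $2r\ge\mu$ | $2r+1/\alpha$ | $2r+1/\alpha$ |
| $2r<\mu$, best predictor bounded | $2r+1/\alpha$ | $\max\{2r+1/\alpha,\ \mu\}$ |
| $2r<\mu$, no such assumption | $2r+1/\alpha$ | $\mu+2r/(\alpha\mu)$ |

All entries are sharp up to constants, except for a logarithmic factor when $E=\mu$. The recursion of [1] attains both columns: the last as it stands, and the other after clipping its final predictions. Thus the rate $n^{-2r/\mu}$ of [1] cannot be improved by any proper method. The table also gives the optimal rate and an efficient optimal algorithm for $2r<\mu$, both left open in [1].

## 2 Least-squares regression with bounded labels

Let $\Phi:\mathcal X\to\mathcal H$ be a feature map into a separable Hilbert space, and write $\theta(x)=\langle\theta,\Phi(x)\rangle$. The risk of a function is $F(f)=\mathbb E(y-f(x))^2$, twice that of [1].

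Let $f_*$ be the projection of $\mathbb E[y|x]$ on the closure of $\mathcal H$ in $L^2$, and set $F_*=F(f_*)$ and $\varepsilon=y-f_*(x)$. Then $\mathbb E[\varepsilon\Phi(x)]=0$, and $F(\theta)-F_*=\|\theta-f_*\|_{L^2}^2$ for $\theta\in\mathcal H$. We denote the covariance operator by $\Sigma=\mathbb E[\Phi(x)\otimes\Phi(x)]$, the corresponding integral operator on $L^2$ by $\mathcal L$, and the effective dimension by
$$\mathcal N(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}.$$

### 2.1 Main assumptions

Our main result uses only two assumptions.

**(A1)** *The observations $(x_i,y_i)$, $1\le i\le n$, are independent copies of $(x,y)$.*

**(A2)** *Almost surely, $\|\Phi(x)\|\le R$ and $|y|\le M$.*

The others, numbered as in [1], serve to state rates.

**(A3)** *Almost surely, $\Phi(x)\otimes\Phi(x)\preccurlyeq\kappa^2\Sigma^{1-\mu}$, where $\mu\in[1/\alpha,1]$.*

This is the embedding condition. It implies $\langle\Phi(x),(\Sigma+\lambda)^{-1}\Phi(x)\rangle\le\kappa^2\lambda^{-\mu}$.

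**(A4)** *$\operatorname{tr}\Sigma^{1/\alpha}<\infty$, where $\alpha>1$.*

This gives $\mathcal N(\lambda)\le\lambda^{-1/\alpha}\operatorname{tr}\Sigma^{1/\alpha}$.

**(A5)** *$f_*=\mathcal L^r\phi$, where $\phi\in L^2$ and $r\in(0,1/2]$.*

This range of $r$ contains all hard problems. In finite dimension, $f_*$ is a vector $\theta_*$ and we may take $\|\phi\|_{L^2}=\|\Sigma^{1/2-r}\theta_*\|$. By spectral calculus,
$$\min_{\theta\in\mathcal H}\big\{\|\theta-f_*\|_{L^2}^2+\lambda\|\theta\|^2\big\}=\lambda\langle f_*,(\mathcal L+\lambda)^{-1}f_*\rangle_{L^2}\le\lambda^{2r}\|\phi\|_{L^2}^2.\tag{1}$$

**(A6)** *$\|\varepsilon\|_{L^{2q}}<\infty$, where $q\in[1,\infty]$.*

This is automatic for $q=1$. The main text of [1] takes $q=\infty$, and its appendix considers general $q$.

The notations $O$, $\Theta$ and $\lesssim$ hide constants that depend only on the exponents and on upper bounds for $R$, $M$, $\kappa$, $\operatorname{tr}\Sigma^{1/\alpha}$, $\|\phi\|_{L^2}$ and $\|\varepsilon\|_{L^{2q}}$.

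### 2.2 Related work

**Spectral methods.** Under (A3), optimal rates for ridge regression and gradient descent are proved in [2, 3], in the range $\mu<2r+1/\alpha$. Outside this range, their upper bounds are $n^{-2r/\mu}$ up to logarithms, and their lower bounds do not match.

**Stochastic gradient.** Single-pass averaged SGD is analyzed in [4, 5], and multiple passes in [6, 1]. Stability arguments need no embedding condition, but their generalization term grows linearly with the number of passes [7]. A recent refinement involving an effective dimension relates $n$ to a condition number [8].

**Improper estimators.** Clipped regularized least-squares is studied in [9, 10], and clipped batch gradient descent in [11]. The results closest to Theorem 1 are those of Forster and Warmuth [12] and of Mourtada, Vaškevičius and Zhivotovskiy [13]. They give an excess risk $O(M^2d/n)$ in dimension $d$, for modified and for clipped least-squares respectively. Their leave-one-out arguments adapt to ridge regression, so the upper bound for all estimators is within their reach for an exact minimizer. These arguments rely on an identity that SGD iterates do not satisfy.

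**Lower bounds for proper estimators.** Shamir [14] used rare inputs to prove lower bounds for linear predictors. Vaškevičius and Zhivotovskiy [15] showed that large residuals at high-leverage inputs make constrained least-squares worse than non-linear predictors. We use both mechanisms. To our knowledge, the proper minimax rates under (A3)–(A6) have not been determined before.

## 3 Averaged SGD with multiple passes and clipping

The recursion is that of [1].

- **Initialization**: $\theta_0=0$, a step-size $\gamma\le1/(4R^2)$, and a number $t$ of iterations.
- **Iteration**: for $u=1,\dots,t$, draw $i(u)$ uniformly in $\{1,\dots,n\}$, independently of the past, and set
$$\theta_u=\theta_{u-1}+\gamma\big(y_{i(u)}-\theta_{u-1}(x_{i(u)})\big)\Phi(x_{i(u)}).$$
- **Output**: $\bar\theta_t=\frac1t\sum_{u=1}^t\theta_u$, or the clipped function $[\bar\theta_t](x)=\max\{-M,\min\{M,\bar\theta_t(x)\}\}$.

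Clipping is applied only at prediction time.

### 3.1 Convergence rate without the embedding condition

**Theorem 1.** *Assume (A1) and (A2). For all $n,t\ge1$, with $\lambda=1/(\gamma t)$,*
$$\mathbb E F([\bar\theta_t])\le\inf_{\theta\in\mathcal H}\big\{F(\theta)+3\lambda\|\theta\|^2\big\}+M^2\mathcal N(\lambda)\Big(\frac{136}{n}+\frac{28}{t}\Big).$$

**Sketch of proof.** In [1], (A3) is used twice, and we replace both uses. The full proof is in Appendices A to C.

First, (A3) makes the empirical and population covariances comparable. We instead measure the leverage of each half of the sample against the other half. On average, only $O(\mathcal N(\lambda))$ points have high leverage, and each costs at most $4M^2$ after clipping. The remaining points obey a uniform bound in the *empirical* norm.

Second, (A3) bounds the iterates in $L^\infty$, and hence the gradient noise. We let the residuals be large, and show that the variance they create is at most $7/8$ of the training loss that averaging and clipping remove.

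**Consequences.**

- Under (A4) and (A5), take $t\ge n$ and $\gamma t=\Theta(n^{\alpha/(2r\alpha+1)})$. By (1),
$$\mathbb EF([\bar\theta_t])-F_*\le O\big(n^{-2r\alpha/(2r\alpha+1)}\big).\tag{2}$$
On hard problems, this is the step-size $1/(4R^2)$ with $\Theta(n^{(\alpha-1-2r\alpha)/(2r\alpha+1)})$ passes. The prescription of [1] thus extends to all hard problems, with neither (A3) nor (A6).
- In dimension $d$, take $t=n$ and $\gamma=1/(4R^2)$. For every $\theta$, the excess risk over $\theta$ is at most $(12R^2\|\theta\|^2+164M^2d)/n$, at a cost of $O(nd)$ operations. Constrained least-squares does not satisfy such a bound [15].

### 3.2 Convergence rate without clipping

Define
$$\nu=\min\Big\{\frac1q,\Big(1-\frac{2r}{\mu}\Big)_+\Big\},\qquad D=2r+\frac1\alpha+\Big(\mu-\frac1\alpha\Big)\nu.$$

**Theorem 2.** *Assume (A1)–(A6). There is a constant $C$ such that, if $t\ge n\ge2$ and $\lambda=1/(\gamma t)$ satisfies $C(\log n)/n\le\lambda^\mu\le1$, then*
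$$\mathbb EF(\bar\theta_t)-F_*\lesssim\lambda^{2r}\Big(1+\frac{\lambda^{-D}}n\Big).$$
*In particular, for large $n$, the choice $\lambda=\max\{n^{-1/D},(C\log n/n)^{1/\mu}\}$ gives*
$$\mathbb EF(\bar\theta_t)-F_*\lesssim n^{-2r/D}+(\log n/n)^{2r/\mu}.\tag{3}$$

For $q=\infty$, these are the exponents of [1]. For $q=1$ and $2r<\mu$, we have $D=\mu+2r/(\alpha\mu)>\mu$, so the logarithmic term is negligible.

## 4 Kernel methods and optimality

### 4.1 Sobolev spaces with an arbitrary input distribution

The Sobolev example of [1] needs an input density bounded from below. Theorem 1 removes this requirement.

**Example 1.** Let $\mathcal X=[0,1]^d$, with a Matérn kernel whose space is the Sobolev space of order $m>d/2$. Let $\mathbb E[y|x]$ be Hölder of order $s\in(0,m)$.

The embedding of $\mathcal H$ into the bounded functions has entropy numbers $O(k^{-m/d})$ [16]. Hence the eigenvalues of $\Sigma$ are $O(k^{-2m/d})$ for every input distribution (see [9]), and $\mathcal N(\lambda)=O(\lambda^{-d/(2m)})$. Smoothing the target at scale $\lambda^{1/(2m)}$ gives $\theta$ with $\|\theta-f_*\|_\infty^2+\lambda\|\theta\|^2=O(\lambda^{s/m})$.

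With $t\ge n$ and $\gamma t=\Theta(n^{2m/(2s+d)})$, the clipped output therefore has excess risk $O(n^{-2s/(2s+d)})$, **uniformly over all input distributions**.

Clipping cannot be omitted from this statement.

**Proposition 1.** *In Example 1, let $m>d/2+1$. There is $c>0$ such that, whenever $n$ and $\gamma t$ are large enough, some distribution with $f_*=0$ and $|y|=1$ satisfies $\mathbb EF(\bar\theta_t)-F_*\ge c\gamma t/n^2$.*

If also $m>2s+d$, the worst-case risk of $\bar\theta_t$ diverges at the number of passes for which $[\bar\theta_t]$ is optimal.

### 4.2 Minimax lower bounds

Take $\mathcal H=\ell^2$ and $\Phi(x)=x$. Let $\mathcal P$ be the set of distributions satisfying (A2)–(A6) with
$$R,\ M,\ \kappa,\ \operatorname{tr}\Sigma^{1/\alpha},\ \|\phi\|_{L^2},\ \|\varepsilon\|_{L^{2q}}\ \le\ 6.$$
Other positive bounds can be handled by rescaling $x$ and $y$. Estimators may be randomized and may know $\mathcal P$, but they are not given the input distribution.

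**Theorem 3.** *There is $c>0$, depending only on the exponents, such that for all $n\ge2$:*

*(i) every estimator $\hat f$ satisfies $\ \sup_{\mathcal P}\{\mathbb EF(\hat f)-F_*\}\ge c\,n^{-2r\alpha/(2r\alpha+1)}$;*

*(ii) every estimator $\hat\theta$ with values in $\mathcal H$ satisfies $\ \sup_{\mathcal P}\{\mathbb EF(\hat\theta)-F_*\}\ge c\,n^{-2r/\max\{D,\mu\}}$.*

Part (i), a standard hypercube argument, matches (2). Part (ii) matches (3). This proves the table of Section 1.

For instance, take a hard problem with $q=\infty$ and no embedding condition ($\mu=1$). In the worst case, no proper method improves on the single-pass rate $n^{-2r}$, whatever its running time. Several passes followed by clipping do improve on it.

**Remark 1.** For finite $q$, Corollary 3 of [1] states a rate with $1/(q+1)$ in place of $\nu$. This cannot hold in general. For $(\alpha,r,\mu,q)=(2,\frac14,1,2)$ it gives $n^{-3/7}$, while the lower bound is $n^{-2/5}$. The cause is a Markov inequality in the proof of Lemma 15 there, where $t^{-q}$ should be $t^{1-q}$. The case $q=\infty$ is unaffected.

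## 5 Conclusion

With bounded labels, multi-pass SGD reaches the optimal rate on every hard problem once its predictions are clipped. Assumptions (A3) and (A6) determine how much is lost by insisting on linear predictions, and SGD attains the best exponent under that restriction as well.

Some questions remain. (a) We do not know whether the logarithm in (3) is necessary when $\mu\ge D$. (b) Theorem 3 takes the worst case over feature distributions; the exact worst-case rate of unclipped SGD for a fixed Sobolev kernel is open. (c) Proposition 2 below holds for any bounded Lipschitz loss and does not depend on the algorithm, so it may help with other losses and sampling schemes.

# Appendix

- Appendix A proves a uniform deviation bound that replaces the comparison of covariance operators.
- Appendix B analyzes the algorithm on a fixed sample.
- Appendix C proves Theorems 1 and 2.
- Appendix D proves Theorem 3 and Proposition 1.

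We write $\Phi_i=\Phi(x_i)$, and $\hat{\mathbb E}$ for the average over $i=1,\dots,n$. We set $\|f\|_n^2=\hat{\mathbb E}f(x_i)^2$, with the same notation for vectors of $\mathbb R^n$, and $\|v\|_A^2=\langle v,Av\rangle$. The empirical versions of $F,\Sigma,\mathcal N$ are $\hat F,\hat\Sigma,\hat{\mathcal N}$. Since $A\mapsto\operatorname{tr}A(A+\lambda)^{-1}$ is concave, $\mathbb E\hat{\mathcal N}(\lambda)\le\mathcal N(\lambda)$.

## A A general result for bounded Lipschitz losses

**Proposition 2.** *Assume (A1) and $\operatorname{tr}\Sigma<\infty$. Let $\psi(y,\cdot)$ be $L$-Lipschitz with values in $[0,B]$. For every deterministic $\theta\in\mathcal H$ and all $\lambda,c>0$,*
$$\mathbb E\sup_{v\in\mathcal H}\Big\{\mathbb E\psi(y,v(x))-\hat{\mathbb E}\psi(y_i,v(x_i))-c\|v-\theta\|^2_{\hat\Sigma+\lambda}\Big\}\le2\Big(B+\frac{L^2}c\Big)\frac{\mathcal N(\lambda)}n.$$

The proof combines a quadratic offset [17] with leverage scores computed from an independent subsample [18]. Half of the sample is similarly used to select a region of the input space in [19].

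We use the following contraction inequality [20]. Let $\omega_i$ be independent uniform signs, and suppose $|a_i(v)-a_i(v')|\le|b_i(v)-b_i(v')|$ for all $i,v,v'$. Then, for any function $p$,
$$\mathbb E\sup_v\Big\{\sum_i\omega_ia_i(v)-p(v)\Big\}\le\mathbb E\sup_v\Big\{\sum_i\omega_ib_i(v)-p(v)\Big\}.$$

*Proof.* Split the indices into sets $I_1,I_2$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Let
$$A_k=\sum_{i\in I_k}\Phi_i\otimes\Phi_i+\frac{n\lambda}2I,$$
so that $A_1+A_2=n(\hat\Sigma+\lambda)$. The supremum in the statement is at most $(Z_1+Z_2)/n$, where
$$Z_2=\sup_v\Big\{\sum_{i\in I_2}\big(\mathbb E\psi(y,v(x))-\psi(y_i,v(x_i))\big)-c\|v-\theta\|_{A_1}^2\Big\},$$
and $Z_1$ is defined symmetrically.

Condition on the observations in $I_1$. Define the leverage $h(x)=\|\Phi(x)\|^2_{A_1^{-1}}$ and the region $G=\{x:L^2h(x)\le cB\}$. Split the loss as $\psi\mathbf 1_G+\psi\mathbf 1_{G^c}$.

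**High leverage.** Since $0\le\psi\le B$, the second part contributes at most $n_2B\,\mathbb P(x\notin G)$, for every $v$.

**Low leverage.** The penalty is fixed under the conditioning. Symmetrize, assigning half of the penalty to each of the two resulting sums, and then apply the contraction inequality. The expected supremum for the first part is at most
$$\begin{aligned}
&\mathbb E\sup_v\Big\{2\sum_{i\in I_2}\omega_i\mathbf 1_G(x_i)\psi(y_i,v(x_i))-c\|v-\theta\|_{A_1}^2\Big\}\\
&\quad\le\mathbb E\sup_v\Big\{2L\Big\langle\sum_{i\in I_2}\omega_i\mathbf 1_G(x_i)\Phi_i,\ v-\theta\Big\rangle-c\|v-\theta\|_{A_1}^2\Big\}
=\frac{L^2}c\,n_2\,\mathbb E[h(x)\mathbf 1_G(x)].
\end{aligned}$$

Adding the two parts and removing the conditioning gives
$$\mathbb EZ_2\le n_2\,\mathbb E\min\Big\{B,\frac{L^2}ch(x)\Big\}\le n_2\Big(B+\frac{L^2}c\Big)\mathbb E\frac{h(x)}{1+h(x)}.$$

**Average leverage.** Let $S=\sum_{i\in I_1}\Phi_i\otimes\Phi_i+\Phi(x)\otimes\Phi(x)$. By the Sherman–Morrison formula,
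$$\frac{h(x)}{1+h(x)}=\langle\Phi(x),(S+n\lambda/2)^{-1}\Phi(x)\rangle.$$
Exchangeability of the $n_1+1$ inputs, concavity, and $n_1+1\ge n/2$ give
$$\mathbb E\frac{h(x)}{1+h(x)}=\frac{\mathbb E\operatorname{tr}S(S+n\lambda/2)^{-1}}{n_1+1}\le\operatorname{tr}\Sigma\big((n_1+1)\Sigma+n\lambda/2\big)^{-1}\le\frac{2\mathcal N(\lambda)}n.$$
The same argument applies to $Z_1$, and $n_1+n_2=n$. ∎

## B Averaged SGD on a fixed sample

In this section the data are fixed, $\lambda=1/(\gamma t)$, and $\mathbb E'$ is the expectation over the sampled indices. As in [6, 1], we compare SGD with batch gradient descent:
$$\eta_0=0,\qquad\eta_u=\eta_{u-1}+\gamma\hat{\mathbb E}\big[(y_i-\eta_{u-1}(x_i))\Phi_i\big].$$
Its residuals are $g_{u,i}=y_i-\eta_u(x_i)$, and the deviation is $\zeta_u=\theta_u-\eta_u$. Bars denote averages over $u=1,\dots,t$.

### B.1 Batch gradient descent

**Lemma 1.** *For $\theta\in\mathcal H$, let $X=\frac1t\sum_{u=0}^{t-1}\|\eta_u-\theta\|_n^2+\lambda\|\eta_t-\theta\|^2$. Then*
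$$\frac1t\sum_{u=1}^t\hat F(\eta_u)+X\le\hat F(\theta)+\lambda\|\theta\|^2,\tag{4}$$
$$\|\bar\eta_t-\theta\|^2_{\hat\Sigma+\lambda}\le\tfrac94X+8\lambda\|\theta\|^2.\tag{5}$$

*Proof.* With $v=\eta_u-\eta_{u-1}$,
$$\begin{aligned}
\|\eta_u-\theta\|^2-\|\eta_{u-1}-\theta\|^2&=2\gamma\langle y-\eta_{u-1},\eta_u-\theta\rangle_n-\|v\|^2\\
&=\gamma\big(\hat F(\theta)-\hat F(\eta_u)-\|\eta_{u-1}-\theta\|_n^2\big)+\gamma\|v\|_n^2-\|v\|^2.
\end{aligned}$$
As $\gamma\|v\|_n^2\le\|v\|^2$, summing over $u$ and dividing by $\gamma t$ gives (4).

By convexity and $R^2/t\le\lambda/4$,
$$\|\bar\eta_t-\theta\|_n^2\le\frac1t\sum_{u=0}^{t-1}\|\eta_u-\theta\|_n^2+\frac\lambda4\|\eta_t-\theta\|^2.$$
Moreover, $\eta_u=\gamma\sum_{k<u}(I-\gamma\hat\Sigma)^k\hat{\mathbb E}[y_i\Phi_i]$ has a norm that is non-decreasing in $u$. Hence
$$\|\bar\eta_t-\theta\|^2\le(\|\eta_t\|+\|\theta\|)^2\le2\|\eta_t-\theta\|^2+8\|\theta\|^2.$$
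These two bounds give (5). ∎

### B.2 The deviation, with unbounded residuals

The next lemma extends the covariance argument of [4] to residuals that have a bounded part and a part controlled only on average. Let $Q=\hat\Sigma+\frac14(\hat\Sigma+\lambda)$.

**Lemma 2.** *Suppose that $g_{u,i}^2\le a+b_{u,i}$ for $0\le u<t$ and all $i$, with $a,b_{u,i}\ge0$. Set*
$$b=\frac1t\sum_{u=0}^{t-1}\hat{\mathbb E}b_{u,i},\qquad w=\min\Big\{\frac38,\ \frac3t\max_i\|\Phi_i\|^2_{(\hat\Sigma+\lambda)^{-1}}\Big\}.$$
*Then $\mathbb E'\bar\zeta_t=0$ and*
$$\mathbb E'\|\bar\zeta_t\|_Q^2\le\frac{7a}2\,\frac{\hat{\mathcal N}(\lambda)}t+\frac76\,wb.$$

*Proof.* Let $\chi_u$ be $(y_{i(u)}-\theta_{u-1}(x_{i(u)}))\Phi_{i(u)}$ minus its expectation given the previous indices. These are martingale differences, and
$$\zeta_u=(I-\gamma\hat\Sigma)\zeta_{u-1}+\gamma\chi_u.$$
Thus $\mathbb E'\zeta_u=0$. With $C_u=\mathbb E'[\zeta_u\otimes\zeta_u]$,
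$$\mathbb E'[\chi_{u+1}\otimes\chi_{u+1}]\preccurlyeq\hat{\mathbb E}[s_{u,i}\Phi_i\otimes\Phi_i],\qquad s_{u,i}=g_{u,i}^2+\|\Phi_i\|^2_{C_u}.\tag{6}$$

**Covariance of the iterates.** Consider the linear map
$$\mathcal T(C)=(I-\gamma\hat\Sigma)C(I-\gamma\hat\Sigma)+\gamma^2\hat{\mathbb E}\big[\langle\Phi_i,C\Phi_i\rangle\Phi_i\otimes\Phi_i\big].$$
It preserves the order $\preccurlyeq$, and $\operatorname{tr}\mathcal T(C)=\operatorname{tr}(C\,\mathcal T(I))$. Since $\gamma R^2\le1/4$, we have $\mathcal T(I)\preccurlyeq I-\frac32\gamma\hat\Sigma$. By (6),
$$C_{u+1}\preccurlyeq\mathcal T(C_u)+\gamma^2a\hat\Sigma+\gamma^2\hat{\mathbb E}[b_{u,i}\Phi_i\otimes\Phi_i].$$
Define $B_0=0$ and $B_{u+1}=\mathcal T(B_u)+\gamma^2\hat{\mathbb E}[b_{u,i}\Phi_i\otimes\Phi_i]$. By induction, $C_u\preccurlyeq\frac23\gamma aI+B_u$. Taking traces in the definition of $B_{u+1}$,
$$\operatorname{tr}B_{u+1}\le\operatorname{tr}B_u-\tfrac32\gamma\operatorname{tr}(\hat\Sigma B_u)+\tfrac14\gamma\hat{\mathbb E}b_{u,i}.$$
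Summing yields $\frac1t\sum_{u<t}\operatorname{tr}(\hat\Sigma B_u)\le b/6$. With $b'_{u,i}=b_{u,i}+\|\Phi_i\|_{B_u}^2$, we obtain
$$s_{u,i}\le\tfrac76a+b'_{u,i},\qquad\frac1t\sum_{u<t}\hat{\mathbb E}b'_{u,i}\le\tfrac76b.\tag{7}$$

**Averaging.** We have $\bar\zeta_t=\frac1t\sum_{u=1}^tW_u\chi_u$, where $W_u=\gamma\sum_{k=0}^{t-u}(I-\gamma\hat\Sigma)^k$. On an eigenvector of $\hat\Sigma$ with eigenvalue $\sigma$, the operator $W_u$ is at most $1/\max\{\sigma,\lambda\}$ and $Q$ is at most $\frac32\max\{\sigma,\lambda\}$. Hence
$$W_uQW_u\preccurlyeq\Gamma:=\tfrac32\max\{\hat\Sigma,\lambda\}^{-1},\qquad\Gamma\preccurlyeq3(\hat\Sigma+\lambda)^{-1},\qquad\Gamma\preccurlyeq\tfrac32\gamma t\,I.$$
In particular, $\hat{\mathbb E}\|\Phi_i\|_\Gamma^2\le3\hat{\mathcal N}(\lambda)$ and $\|\Phi_i\|_\Gamma^2\le tw$. By orthogonality of the martingale differences and (6),
$$\mathbb E'\|\bar\zeta_t\|_Q^2\le\frac1{t^2}\sum_{u<t}\hat{\mathbb E}\big[s_{u,i}\|\Phi_i\|_\Gamma^2\big].$$
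Substituting (7) concludes the proof. ∎

## C Proofs of the upper bounds

### C.1 Proof of Theorem 1

Fix a deterministic $\theta\in\mathcal H$, and first condition on the data. Let $p_i$ be the projection of $\bar g_i=y_i-\bar\eta_t(x_i)$ on $[-2M,2M]$, and set
$$U=\frac1t\sum_{u=1}^t\hat F(\eta_u)-\|p\|_n^2.$$
Since $p_i\bar g_i\ge p_i^2$, expanding the square gives
$$0\le\frac1t\sum_{u=1}^t\|g_u-p\|_n^2\le U.$$

Apply Lemma 2 with $a=8M^2$, $b_{0,i}=0$, and $b_{u,i}=2(g_{u,i}-p_i)^2$ for $u\ge1$. The choice at $u=0$ is valid because $g_{0,i}=y_i$. As $b\le2U$ and $w\le3/8$,
$$\mathbb E'\|\bar\zeta_t\|_Q^2\le28M^2\hat{\mathcal N}(\lambda)/t+\tfrac78U.\tag{8}$$

Since $|y_i|\le M$, the clipped loss at observation $i$ is at most $\min\{(\bar g_i-\bar\zeta_t(x_i))^2,4M^2\}$. As $\bar\zeta_t$ is centered, its expectation is at most
$$\min\{\bar g_i^2+\mathbb E'\bar\zeta_t(x_i)^2,\ 4M^2\}\le p_i^2+\mathbb E'\bar\zeta_t(x_i)^2.$$
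Using successively this bound, (8), and Lemma 1,
$$\begin{aligned}
\mathbb E'\Big[\hat F([\bar\theta_t])+\tfrac14\|\bar\theta_t-\theta\|^2_{\hat\Sigma+\lambda}\Big]
&\le\|p\|_n^2+\tfrac14\|\bar\eta_t-\theta\|^2_{\hat\Sigma+\lambda}+\mathbb E'\|\bar\zeta_t\|_Q^2\\
&\le\frac1t\sum_{u=1}^t\hat F(\eta_u)+\tfrac14\|\bar\eta_t-\theta\|^2_{\hat\Sigma+\lambda}+28M^2\hat{\mathcal N}(\lambda)/t\\
&\le\hat F(\theta)+3\lambda\|\theta\|^2+28M^2\hat{\mathcal N}(\lambda)/t.
\end{aligned}$$

The clipped square loss satisfies the assumptions of Proposition 2 with $B=4M^2$ and $L=4M$. Taking $c=1/4$ gives
$$\mathbb EF([\bar\theta_t])\le\mathbb E\Big[\hat F([\bar\theta_t])+\tfrac14\|\bar\theta_t-\theta\|^2_{\hat\Sigma+\lambda}\Big]+136M^2\mathcal N(\lambda)/n.$$
Combine the last two displays, use $\mathbb E\hat F(\theta)=F(\theta)$ and $\mathbb E\hat{\mathcal N}\le\mathcal N$, and minimize over $\theta$. ∎

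### C.2 Proof of Theorem 2

**Splitting the residual.** Let $P=\lambda^{\mu-1/\alpha}\le1$. We claim that some $\Lambda\lesssim P^{-\nu/2}$ satisfies $\mathbb E(|\varepsilon|-\Lambda)_+^2\lesssim P^{1-\nu}$.

- If $q=\infty$, take $\Lambda=\|\varepsilon\|_\infty$.
- If $\nu=1/q>0$, take $\Lambda=P^{-\nu/2}$ and use $(|\varepsilon|-\Lambda)_+^2\le|\varepsilon|^{2q}\Lambda^{2-2q}$.
- If $\nu=(1-2r/\mu)_+$, let $f$ be the component of $f_*$ on the eigenvalues of $\mathcal L$ that are at least $P^{1/\mu}$. By (A5), $\|f_*-f\|_{L^2}^2\lesssim P^{2r/\mu}\le P^{1-\nu}$. By (A3) and (A5), $\|f\|_\infty\le\kappa\|\mathcal L^{-\mu/2}f\|_{L^2}\lesssim P^{-\nu/2}$. Take $\Lambda=M+\|f\|_\infty$.

In all cases,
$$V:=\Lambda^2\lambda^{-1/\alpha}+\lambda^{-\mu}\,\mathbb E(|\varepsilon|-\Lambda)_+^2\lesssim\lambda^{-1/\alpha}P^{-\nu}=\lambda^{2r-D}.\tag{9}$$

**Comparing covariances.** Let $\Omega$ be the event $\Sigma+\lambda\preccurlyeq2(\hat\Sigma+\lambda)$. Lemma 14 of [1], a matrix Bernstein bound, states that under (A3), $\mathbb P(\Omega^c)\le\delta$ whenever
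$$n\ge11(1+\kappa^2\lambda^{-\mu})\log\frac{8R^2}{\lambda\delta}.$$
If the constant $C$ of the theorem is large enough, this holds with $\delta=\lambda^2$.

Each SGD step increases $\|\theta_u\|^2$ by at most $\gamma y_{i(u)}^2$, so $\|\bar\theta_t\|^2\le M^2/\lambda$. Also $\|f_*\|_{L^2}\le M$. Therefore $\Omega^c$ contributes $O(\lambda)=O(\lambda^{2r})$ to the expected excess risk.

**Batch gradient descent.** Let $\theta$ be the minimizer in (1), let $\xi=\hat{\mathbb E}[\varepsilon_i\Phi_i]$, and set
$$Y=\|f_*-\theta\|_n^2+\lambda\|\theta\|^2+\|\xi\|^2_{(\Sigma+\lambda)^{-1}}.$$
The vector $\xi$ is an average of independent centered terms, and $\varepsilon^2\le2\Lambda^2+2(|\varepsilon|-\Lambda)_+^2$. So (1), (A3) and (A4) give $\mathbb EY\lesssim\lambda^{2r}+V/n$.

Expanding the squares around $f_*$ gives $\hat F(\theta)-\hat F(\eta_u)\le\|f_*-\theta\|_n^2+2\langle\xi,\eta_u-\theta\rangle$. On $\Omega$, Lemma 1 and the Cauchy–Schwarz inequality then yield
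$$X\le Y+2\langle\xi,\bar\eta_t-\theta\rangle\le Y+2\sqrt{2Y}\sqrt{\tfrac94X+8Y}.$$
Hence $X\lesssim Y$ and $\|\bar\eta_t-\theta\|^2_{\hat\Sigma+\lambda}\lesssim Y$ on $\Omega$.

**Deviation.** Apply Lemma 2 with $a=3\Lambda^2$ and
$$b_{u,i}=3(|\varepsilon_i|-\Lambda)_+^2+3(f_*(x_i)-\eta_u(x_i))^2.$$
On $\Omega$, we have $w\le\min\{3/8,6\kappa^2\lambda^{-\mu}/t\}$, and the second term of $b_{u,i}$ has average at most $6(X+Y)$. As $\hat\Sigma+\lambda\preccurlyeq4Q$,
$$\mathbb E\big[\mathbf 1_\Omega\|\bar\zeta_t\|^2_{\hat\Sigma+\lambda}\big]\lesssim V/t+\mathbb EY.$$

Finally, on $\Omega$,
$$\|\bar\theta_t-f_*\|^2_{L^2}\le2\|\theta-f_*\|^2_{L^2}+4\|\bar\theta_t-\theta\|^2_{\hat\Sigma+\lambda}.$$
Since $t\ge n$, the expected excess risk is $O(\lambda^{2r}+V/n)$, and (9) concludes the proof. ∎

## D Proofs of the lower bounds

We use the two-point method of Le Cam, coordinate by coordinate as in Assouad's lemma. Suppose that a real parameter differs by $2\Delta$ under two laws of the sample, at total variation distance $\mathrm{TV}$. The mean squared error of any estimator, averaged over the two laws, is then at least
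$$(1-\mathrm{TV})\Delta^2.\tag{10}$$
This follows by integrating $(v-\Delta)^2+(v+\Delta)^2\ge2\Delta^2$ against the minimum of the two laws.

Suppose also that two distributions differ only on an event of probability $p$, where a random sign has mean $\delta$ or $-\delta$, with $\delta\le1/2$. The Kullback–Leibler divergence between the samples is at most $4np\delta^2$. By Pinsker's inequality,
$$8np\delta^2\le1\quad\Longrightarrow\quad\mathrm{TV}\le1/2.\tag{11}$$

Below, $(e_j)$ is an orthonormal basis, and operators are restricted to the coordinates in use.

### D.1 All estimators

Let $J=\lceil n^{1/(2r\alpha+1)}\rceil$, $\lambda=J^{-\alpha}$, $\delta=\lambda^r/3$ and $\omega\in\{\pm1\}^J$. Draw $j$ uniformly in $\{1,\dots,J\}$, set $x=\sqrt{J\lambda}\,e_j$, and let $y\in\{\pm1\}$ have mean $\delta\omega_j$.

Then $\Sigma=\lambda I$ and $f_*=\mathbb E[y|x]$. The distribution is in $\mathcal P$, because
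$$\|x\|\le1,\quad\kappa^2=J\lambda^\mu\le1,\quad\operatorname{tr}\Sigma^{1/\alpha}=1,\quad\|\phi\|_{L^2}=1/3,\quad|\varepsilon|\le2.$$

The excess risk of any function $\hat f$ is $\frac1J\sum_j(\hat f(\sqrt{J\lambda}\,e_j)-\delta\omega_j)^2$. When one sign $\omega_j$ is flipped, (11) holds with $p=1/J$. By (10), the expected excess risk averaged over $\omega$ is at least $\delta^2/2$. This proves Theorem 3(i).

### D.2 Proper estimators: an input that is not observed

Let $\lambda=n^{-1/\mu}$, and define two distributions.

- With probability $1-1/n$, both give $x=\sqrt\lambda(e_1+e_2)$ and $y=\lambda^r$.
- With probability $1/n$, both give $y=0$. The input is $\sqrt{n\lambda}\,e_2$ under the first and $\sqrt{n\lambda}\,e_1$ under the second.

Both models are noiseless, with $\theta_*=\lambda^{r-1/2}e_1$ and $\theta_*=\lambda^{r-1/2}e_2$ respectively. The matrix $\Sigma/\lambda$ has determinant $1-1/n$ and trace $3-2/n$, so its eigenvalues lie in $[1/4,3]$. Both distributions are in $\mathcal P$, because
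$$\|x\|\le1,\quad\kappa^2\le4n\lambda^\mu=4,\quad\operatorname{tr}\Sigma^{1/\alpha}\le6,\quad\|\phi\|^2_{L^2}\le3.$$

The two samples coincide when the rare input is absent, so $1-\mathrm{TV}\ge(1-1/n)^n\ge1/4$. For a proper estimator, $F(\hat\theta)-F_*\ge\frac\lambda4\|\hat\theta-\theta_*\|^2$. Applying (10) to the first coordinate gives the lower bound $n^{-2r/\mu}/64$.

### D.3 Proper estimators: inputs of uncertain frequency

It remains to prove the bound $c\,n^{-2r/D}$. By D.1 and D.2, we may assume $\nu>0$ and $D\ge\mu$. In particular, $\nu\le1-2r/\mu$. Set
$$\lambda=n^{-1/D},\quad J=\lfloor\lambda^{-1/\alpha}\rfloor,\quad P=\tfrac12J\lambda^\mu,\quad\tau=P^{1/\mu},\quad\delta^2=\frac1{4n\lambda^\mu},\quad y_0=P^{(1-\nu)/2}.$$
Then $P\le1/2$, $\delta\le1/2$ and $y_0\le1$. Since $\frac14\lambda^{\mu-1/\alpha}\le P\le\lambda^{\mu-1/\alpha}$, the definition of $D$ gives
$$\lambda^{2r}/16\le\delta^2y_0^2\le\lambda^{2r}/4.\tag{12}$$

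For $\omega\in\{\pm1\}^J$, define a distribution as follows.

- With probability $1-P$, take $x=\sqrt\tau\,e_0$ and $y=y_0$.
- For each $j\in\{1,\dots,J\}$ and each sign, with probability $\frac P{2J}(1\pm\delta\omega_j)$, take
$$x=\sqrt{\tau/P}\;e_0\pm\sqrt{\lambda J/P}\;e_j,\qquad y=0.$$

**The best linear predictor.** Let $A=\operatorname{diag}(\tau,\lambda,\dots,\lambda)$ and $S=A^{-1/2}\Sigma A^{-1/2}$. The non-zero entries of $S$ are
$$S_{00}=2-P,\qquad S_{jj}=1,\qquad S_{0j}=S_{j0}=\delta\omega_j/\sqrt J.$$
The off-diagonal part has norm $\delta$, so $A/2\preccurlyeq\Sigma\preccurlyeq3A$. The vector $v=A^{1/2}\theta_*$ solves $Sv=(1-P)y_0e_0$, which gives
$$v_0=\frac{(1-P)y_0}{2-P-\delta^2}\in[y_0/4,\ y_0],\qquad v_j=-\frac{\delta\omega_jv_0}{\sqrt J}.$$
Note that $v_0$ does not depend on $\omega$.

**Membership in $\mathcal P$.** We have $\|x\|^2\le P^{1/\mu-1}+2\lambda^{1-\mu}\le3$. Powers with exponent in $[0,1]$ are operator monotone, so
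$$\begin{aligned}
\langle x,\Sigma^{\mu-1}x\rangle&\le2\big(\tau^\mu/P+\lambda^\mu J/P\big)=6,\\
\operatorname{tr}\Sigma^{1/\alpha}&\le3\big(\tau^{1/\alpha}+J\lambda^{1/\alpha}\big)\le6,\\
\|\Sigma^{1/2-r}\theta_*\|^2&\le3v_0^2\big(\tau^{-2r}+\delta^2\lambda^{-2r}\big)\le3\big(P^{1-\nu-2r/\mu}+\tfrac14\big)\le4.
\end{aligned}$$
The absolute residual is at most $1$ at the first input, and at most $(1+\delta)v_0/\sqrt P\le\frac32P^{-\nu/2}$ at the others. Since $\nu\le1/q$,
$$\|\varepsilon\|_{L^{2q}}\le1+\tfrac32P^{1/(2q)-\nu/2}\le\tfrac52.$$

**The risk.** For a proper estimator, let $\hat v=A^{1/2}\hat\theta$. Then
$$F(\hat\theta)-F_*\ge\frac12\sum_{j=1}^J(\hat v_j-v_j)^2.$$
When one sign $\omega_j$ is flipped, (11) holds with $p=P/J=\lambda^\mu/2$. By (10) and (12), the expected excess risk averaged over $\omega$ is at least
$$\frac{\delta^2v_0^2}4\ge\frac{\lambda^{2r}}{1024}=\frac{n^{-2r/D}}{1024}.$$
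This completes the proof of Theorem 3. ∎

### D.4 Proof of Proposition 1

Since $m>d/2+1$, the feature map is differentiable. Let $\Phi'$ be its derivative at $0$ along the first coordinate. The kernel is stationary, so $\Phi'$ is orthogonal to $\Phi(0)$. It is not constant along the first axis, so we can fix $z\in\mathcal X\setminus\{0\}$ with $\langle\Phi',\Phi(z)\rangle\ne0$.

Let $\lambda=1/(\gamma t)$. Give mass $1/n$ to $z$, and split the remaining mass equally between $0$ and $z_\lambda=(\sqrt\lambda,0,\dots,0)$. Let $y$ be a uniform sign independent of $x$, so that $f_*=0$.

With probability bounded away from zero, $z$ is not sampled and each of the other two points has frequency at least $1/4$. Condition on such inputs. Then $\hat\Sigma$ has rank two, and
$$\Phi(z_\lambda)=\Phi(0)+\sqrt\lambda\,(\Phi'+o(1))\qquad\text{as }\lambda\to0.$$
The sum of the two eigenvalues is $\Theta(1)$ and their product is $\Theta(\lambda)$, so the smaller one is $\sigma=\Theta(\lambda)$. The range of $\hat\Sigma$ tends to the span of $\Phi(0)$ and $\Phi'$, and its leading direction tends to that of $\Phi(0)$. The unit eigenvector $v$ associated with $\sigma$ therefore tends to $\pm\Phi'/\|\Phi'\|$, uniformly in the frequencies.

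We have $\mathbb E'\bar\theta_t=\bar\eta_t=h(\hat\Sigma)\hat{\mathbb E}[y_i\Phi_i]$, where
$$h(\sigma)=\frac\gamma t\sum_{u=1}^t\sum_{k<u}(1-\gamma\sigma)^k\ge\frac{(1-\gamma\sigma)^t}{2\lambda}\ge\frac{e^{-2\sigma/\lambda}}{2\lambda}.$$
By Jensen's inequality and the independence of the labels, for small enough $\lambda$,
$$\mathbb E\big[\bar\theta_t(z)^2\,\big|\,x_1,\dots,x_n\big]\ge\frac1n\big\|\hat\Sigma^{1/2}h(\hat\Sigma)\Phi(z)\big\|^2\ge\frac{\sigma h(\sigma)^2\langle v,\Phi(z)\rangle^2}n\ge\frac{c'}{n\lambda},$$
where $c'>0$ depends only on the kernel. Since $F(\bar\theta_t)-F_*\ge\bar\theta_t(z)^2/n$, the proposition follows. ∎
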